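# Picking Winners Repeatedly: Sharp Bounds for Scheduling with Restarts on Many Workstations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A user must run $k$ jobs of length $d$, one after another, on $n$ workstations whose availability is fixed in advance by an adversary. He knows only that some workstation will be available for $D$ steps. Awerbuch, Azar, Fiat and Leighton showed that $\log n$ jobs can be finished with $\epsilon\log n$ restarts and failure probability $O(1/n)$, provided that $D/(d\log n)$ exceeds a sufficiently large constant. In this paper, we find the optimal constant for every fixed $\epsilon>0$. It is about $4.82$ for $\epsilon\ge3.83$, and it is $(e\ln2+o(1))2^{1/\epsilon}/\epsilon$ as $\epsilon\to0$.

More generally, we determine to within a factor $1+o(1)$ the availability needed to finish $k$ jobs with fewer than $r$ restarts and failure probability $\delta$, whenever $\ln(k+r)=o(\min\{\ln n,\,r,\,\ln(1/\delta)\})$. For one job and unlimited restarts, we find the optimal failure probability exactly, for all $n\ge2$ and $D\ge d$.

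## 1 Introduction

We study a decision-maker who must repeatedly commit to one of many options, although the record of an option says nothing about its future. Awerbuch, Azar, Fiat and Leighton [AAFL96] discovered that nearly all of the commitments can succeed, as long as some option does well enough overall. We ask how well that option has to do, and how the answer depends on the number of commitments that may be abandoned.

### 1.1 Scheduling Jobs with Restarts

We use the model of [AAFL96]. There are $n\ge2$ workstations $\mathcal W_1,\dots,\mathcal W_n$. An oblivious adversary fixes a finite sequence of steps, of any length, and decides which workstations are available in each. At least one workstation is available in $D$ or more steps.

The user, Bob, knows the parameters and observes each step after it happens. Between steps he may start a job on any workstation. The job finishes once that workstation has been available for $d$ further steps. Only one job may run at a time. Bob may kill an unfinished job and lose its progress, which counts as a *restart*.

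Put $t=\lfloor D/d\rfloor$ and assume $t\ge1$. Let $F$ be the optimal worst-case probability that a randomized strategy with at most $r-1$ restarts fails to finish $k$ jobs. Such a strategy makes at most
$$m=k+r-1$$
starts. We write $\log$ for the logarithm to base 2.

Theorem 2.3 of [AAFL96] gives $F=O((\log n)/t+1/n)$ for $k=r=1$. Their Theorem 3.6 gives $F=O(1/n)$ for $\log n$ jobs and $\epsilon\log n$ restarts when $t\ge\alpha\log n$, where $\alpha$ is a large constant and $\epsilon=\Theta(1/\log\alpha)$. Their lower bound for strategies with restarts concerns $t$ of order $\log n/\log\log n$.

Our bounds are expressed by a single exponent. Define
$$\psi_r(y)=\begin{cases}y,&y\le r,\\ r+r\ln(y/r),&y\ge r.\end{cases}$$
For $L>0$, $\ell>0$ and $0\le\theta\le1$, let
$$\lambda=e^{(L+\ell)/t},\qquad y=\ell\,\frac{\lambda-\theta}{\lambda-1},\qquad v(\ell,\theta)=\psi_r(y)-\ell+(k-1)\ln\theta, \tag{1}$$
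with the conventions $0\ln0=0$ and $0^0=1$. Let $E(t,L)=\sup_{\ell,\theta}v(\ell,\theta)$. Our main result, Theorem 3.6 below, is
$$\frac{1}{40\sqrt k}\exp\Big(-E\big(t,\ln\tfrac{n}{50m^{3/2}}\big)\Big)\ \le\ F\ \le\ 2e\sqrt r\,\exp\big(-E(t,\ln 2n)\big).$$
The upper bound holds for all parameters. The lower bound requires $n>50m^{3/2}$.

The two sides differ by a factor $O(m)$ in probability and by a factor $O(m^{3/2})$ in the number of workstations. They therefore do not fix the leading constant of $F$ when $r$ is bounded. They do have the following consequences.

* If $\ln(k+r)=o(\min\{\ln n,r,\ln(1/\delta)\})$, the least $t$ with $F\le\delta$ is given by an explicit formula, up to a factor $1+o(1)$ (Theorem 4.2).
* For each fixed $\epsilon$, the constant in the repeated-selection theorem of [AAFL96] can be any $\alpha$ above an explicit $\alpha(\epsilon)$. No algorithm works below $\alpha(\epsilon)$ (Corollary 4.4).
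* One job with $r$ tries fails with probability at most $2e\sqrt r\,((\ln2n+r)/t)^r$. This extends the one-try theorem of [AAFL96] and removes its $1/n$ term (Remark 3.7).

With unlimited restarts we obtain an exact answer. The optimal probability of failing to finish one job is $1/Ex[e^Z]$, where $Z$ is the minimum of $n$ independent Gamma variables of shape $t$ and rate 1 (Theorem 2.3).

### 1.2 A General Formulation

The job length can be removed from the problem. In the *tick game*, the input is a finite sequence of ticks. Each tick belongs to one workstation, and some workstation has at least $t$ of them. At the outset and after each tick, Bob may kill his job and may start one. A job finishes at the next tick of its workstation. We say that Bob *holds* the workstation on which his job is running.

Call a strategy *prompt* if it starts jobs only at the outset or on the workstation that has just ticked.

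**Lemma 1.1** *(a) A prompt tick strategy yields a scheduling strategy that finishes at least as many jobs, with no more restarts.*

*(b) Tick sequences can be expanded into scheduling inputs so that every scheduling strategy yields a tick strategy that finishes at least as many jobs, with no more starts.*

**Proof:** (a) Give a workstation a tick at the end of every $d$th step in which it is available, ordering simultaneous ticks by index. Simulate the tick strategy, and after each step run the job that it holds. By promptness, a job that finishes in the simulation has received $d$ available steps. A real job is killed only if the simulated job is killed.

(b) Begin with $D-td<d$ steps in which all workstations are available. Then replace each tick of $\mathcal W_i$ by a block of $d$ steps in which only $\mathcal W_i$ is available. Before each tick, the tick strategy runs the job that the scheduler runs in the first step of the corresponding block. This choice depends only on earlier ticks.

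No job finishes in the initial steps. The only job that can finish in a block is the one running in its first step, and only if it is on that block's workstation. In that case the tick strategy finishes it. The scheduler has finished or killed that job by the end of the block, so no start is counted twice. □

From now on we work in the tick game. Our algorithms are prompt, and our lower bounds apply to all strategies. Hence all the results hold for every $d$.

### 1.3 Additional Previous Work

Selection probabilities that grow exponentially with past availability come from [AAFL96], as does the use of geometric lifetimes in lower bounds. Qiao and Valiant [QV23] revisited the case of a single choice among options that appear one after another. They obtained the same logarithmic order by a different method.

For $d=1$ the problem is a form of prediction with expert advice, and our potential function is that of exponential weights [LW94, FS97]. Kalai and Vempala [KV05] and Geulen, Vöcking and Winkler [GVW10] gave algorithms that switch rarely in expectation. Altschuler and Talwar [AT18] treated hard switching budgets and high probability. They determined the regret, as a function of the number of steps, up to polylogarithmic factors. Here the number of steps is unbounded, a switch destroys work, and we seek the sharp constant. Our rule for moving to the workstation that has just ticked is related to weighted reservoir sampling [Ch82].

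The closest precedents for Section 2 are the exact solutions of games against budgeted adversaries by Abernethy, Warmuth and Yellin [AWY08] and by Abernethy and Warmuth [AW10]. We borrow their idea of valuing a position by a random continuation of the game. Their payoffs are additive. Ours is multiplicative, and the optimal strategy must also be prompt.

### 1.4 Outline of the Paper

Section 2 treats unlimited restarts. Section 3 gives the algorithm for limited restarts and the matching adversary. Section 4 converts these bounds into thresholds for the availability.

## 2 Picking a Winner with Unlimited Restarts

Suppose that Bob may restart freely and has an endless queue of jobs. Let $J$ be the number that he finishes. We fix $0\le\theta<1$ and minimize the worst-case value of $Ex[\theta^J]$. For $\theta=0$ this is the probability of finishing no job.

Put $c=1-\theta$. A *position* is a vector $a=(a_1,\dots,a_n)$, where $a_i$ is the number of further ticks that $\mathcal W_i$ needs to reach $t$. A position is *final* if some $a_i$ is zero.

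Let $Q_j(z)=\sum_{h<j}e^{-z}z^h/h!$ and $\pi_j=Q_j-Q_{j-1}$. For $j\ge1$ these are the tail and the density of a Gamma variable of shape $j$. Define
$$G(a)=1+c\int_0^\infty e^{cz}\prod_jQ_{a_j}(z)\,dz,\qquad w_i(a)=\int_0^\infty e^{cz}\pi_{a_i}(z)\prod_{j\ne i}Q_{a_j}(z)\,dz,$$
the latter at nonfinal positions. The integrals converge because $c\le1<n$. Note that $G=1$ at final positions.

The number $G(a)$ is the expectation of $e^{cZ_a}$, where $Z_a$ is the minimum of independent Gamma variables of shapes $a_1,\dots,a_n$. At a nonfinal position, $Z_a$ has density $\sum_i\pi_{a_i}\prod_{j\ne i}Q_{a_j}$. Together with the definition of $\pi_j$, this gives
$$\sum_iw_i(a)=G(a),\qquad G(a-e_i)=G(a)-c\,w_i(a), \tag{2}$$
where $e_i$ is the $i$th unit vector. Write $G_0=G(t,\dots,t)$.

The algorithm is as follows. Bob begins on a uniformly random workstation. Suppose that $\mathcal W_i$ ticks in position $a$ and that $a-e_i$ is not final.

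* If Bob holds $\mathcal W_i$, his job finishes and he starts the next one there.
* If he holds $\mathcal W_j$ with $j\ne i$, he stays with probability $w_j(a-e_i)/w_j(a)$. Otherwise he restarts on $\mathcal W_i$.

The ratio is at most 1 because $Q_{a_i-1}\le Q_{a_i}$. Bob stops at a final position. The strategy is prompt.

**Lemma 2.1** *On every input, the algorithm has $Ex[\theta^J]=1/G_0$.*

**Proof:** Let $J$ count the jobs finished so far. We claim that in each nonfinal position $a$,
$$Ex\big[\theta^J\mathbf 1\{\text{Bob holds }\mathcal W_j\}\big]=w_j(a)/G_0\quad\text{for all }j.$$
Initially this follows from symmetry and (2). After a tick of $\mathcal W_i$, the value of $Ex[\theta^J]$ is
$$\frac{G(a)-c\,w_i(a)}{G_0}=\frac{G(a-e_i)}{G_0}.$$
If $a-e_i$ is final, the lemma follows. Otherwise the staying probabilities preserve the claim for each $j\ne i$. The first identity in (2) then gives it for $j=i$. □

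**Lemma 2.2** *There is a random input on which every strategy has $Ex[\theta^J]\ge1/G_0$.*

**Proof:** Consider the finite tree of tick sequences, cut off at the first final position. Give a leaf $\sigma$ the weight $(n-c)^{-|\sigma|}$. By (2),
$$\sum_iG(a-e_i)=(n-c)G(a).$$
Induction from the leaves shows that the weights sum to $G_0$. Choose a leaf with probability proportional to its weight.

Fix a deterministic strategy. Label an edge $\theta/(n-c)$ if its tick finishes a job, and $1/(n-c)$ otherwise. At most one edge out of any node finishes a job. So the labels out of each internal node sum to at least $(n-1+\theta)/(n-c)=1$. A second induction gives
$$\sum_\sigma(n-c)^{-|\sigma|}\theta^{J(\sigma)}\ge1.$$
Divide by $G_0$, and average over Bob's coins if he is randomized. □

**Theorem 2.3** *Let $n\ge2$, $D\ge d$ and $0\le\theta<1$. With unlimited restarts, the optimal worst-case value of $Ex[\theta^J]$ is $1/Ex[e^{(1-\theta)Z}]$, where $Z$ is the minimum of $n$ independent Gamma variables of shape $\lfloor D/d\rfloor$ and rate 1. In particular, the optimal failure probability for one job is exactly $1/Ex[e^Z]$.*

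**Proof:** Combine Lemmas 1.1, 2.1 and 2.2. □

**Remark 2.4** For $n=2$ and $\theta=0$, every leaf has weight 1. The failure probability is then $1/\binom{2t}{t}$.

**Remark 2.5** Let $t=(\gamma+o(1))\ln n/\ln\ln n$ for a constant $\gamma>0$, so that $t!=n^{\gamma+o(1)}$. If $\gamma>1$, then $Pr[Z\le z]\le nz^t/t!\to0$ for each fixed $z$. The failure probability therefore tends to 0.

If $\gamma<1$, fix $\eta>0$. Then $Q_t(\eta)^{n-2}\le\exp(-n^{1-\gamma-o(1)})$, and Remark 2.4 gives $\int_0^\infty e^zQ_t(z)^2dz\le4^t$. Hence
$$Ex[e^Z]\le e^\eta+4^tQ_t(\eta)^{n-2}=e^\eta+o(1),$$
and the failure probability tends to 1. Thus one job with unlimited restarts has a sharp threshold at $D=d\ln n/\ln\ln n$. The algorithms of [AAFL96] assume $D=\Omega(d\log n)$.

## 3 Picking Winners Repeatedly with Few Restarts

We now allow at most $r-1$ restarts. Fix $\ell>0$ and $\theta\in[0,1]$. Take $\lambda$ and $y$ from (1) with $L=\ln2n$, and put $b=y/\ell$. Thus $b\ge1$ and
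$$(b-1)(\lambda-1)=1-\theta. \tag{3}$$

A workstation $\mathcal W_j$ that has ticked $x_j$ times has weight $\omega_j=\lambda^{x_j}$. We regard being idle as holding a dummy workstation $\mathcal W_0$, which has weight $\omega_0=n$ and never ticks. Let $W=\sum_{j=0}^n\omega_j$. Bob keeps a clock that reads
$$s=\min\{\ell,\ \ln(W/2n)\}.$$
The clock starts at 0. Since $\lambda^t=2ne^\ell$, it reaches $\ell$ on every input.

In advance, Bob sets *alarms* in $(0,\ell]$. They form a Poisson process of rate $b$, conditioned to have at most $r$ points. He begins idle, and he responds to a tick of $\mathcal W_i$ as follows.

* If he holds $\mathcal W_i$, his job finishes and he starts the next one there.
* If he does not hold $\mathcal W_i$ and the tick moves the clock past an alarm, he kills his job (if any) and starts on $\mathcal W_i$.
* Otherwise he does nothing.

The strategy is prompt. Each move uses an alarm and the first move kills nothing, so there are at most $r-1$ restarts.

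For the analysis, give Bob an endless queue. Let $J$ count the jobs finished up to and including the tick at which the clock reaches $\ell$. We first drop the conditioning.

**Lemma 3.1** *If the alarms form an unconditioned Poisson process of rate $b$, then $Ex[\theta^J]\le2e^{\ell-y}$ on every input.*

**Proof:** Fix the input, so that the clock is deterministic. With $J$ denoting the count so far, put
$$A_j=e^{bs}\,Ex\big[\theta^J\mathbf 1\{\text{Bob holds }\mathcal W_j\}\big],\qquad 0\le j\le n.$$
We show that $A_j\le\omega_j/n$ for all $j$ as long as $s<\ell$. This is true initially.

Suppose that $\mathcal W_i$ ticks and the clock advances by $\Delta$. Let $q=\omega_i/W$, using the weights before the tick. Then $e^\Delta\le1+(\lambda-1)q$. With probability $e^{-b\Delta}$, independently of the past, no alarm is passed. Hence $A_j$ is unchanged for $j\ne i$, while $A_i$ becomes
$$A_i'=e^{b\Delta}\theta A_i+(e^{b\Delta}-1)\sum_{j\ne i}A_j\le\frac Wn\Big[e^{b\Delta}\big(1-(1-\theta)q\big)-(1-q)\Big].$$
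Since $\Delta\le(\lambda-1)q$, equation (3) gives
$$e^{(b-1)\Delta}\big(1-(1-\theta)q\big)\le e^{(1-\theta)q}\big(1-(1-\theta)q\big)\le1.$$
Therefore
$$A_i'\le\frac Wn\,(e^\Delta-1+q)\le\frac{\lambda\omega_i}{n},$$
which completes the induction.

The first of these two inequalities also shows that the new values $A_j$ sum to at most $(W/n)e^\Delta=2e^{s+\Delta}$. At the tick for which $s+\Delta=\ell$, this reads $e^{b\ell}Ex[\theta^J]\le2e^\ell$. □

**Lemma 3.2** *The algorithm finishes fewer than $k$ jobs with probability at most $2e\sqrt r\,e^{-v(\ell,\theta)}$.*

**Proof:** Before conditioning, the number of alarms is $\mathrm{Poi}(y)$. We claim that
$$Pr[\mathrm{Poi}(y)\le r]\ge\frac{e^{\psi_r(y)-y}}{e\sqrt r}.$$
Recall that $r!\le e\sqrt r\,(r/e)^r$. For $y\ge r$, the claim follows from the single term $e^{-y}y^r/r!$. For $y\le r$, the probability is at least $Pr[\mathrm{Poi}(r)\le r]\ge e^{-r}r^r/r!\ge1/(e\sqrt r)$.

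Since $\theta^J\ge0$, conditioning increases its expectation by at most the reciprocal of this probability. So the algorithm has
$$Ex[\theta^J]\le2e\sqrt r\,e^{\ell-\psi_r(y)}.$$
Finally, $\theta^{k-1}Pr[J<k]\le Ex[\theta^J]$. □

### 3.1 Lower Bounds

Our adversary issues ticks in bursts of geometric length. Bob can profit from a burst by waiting on the right workstation or by joining the burst once it has begun. We bound both kinds of profit at once.

For $z>0$ and $0\le\rho<1$, let $S_a$ denote the sum of independent variables $\mathrm{Poi}(z)$ and $\mathrm{Bin}(a,\rho)$.

**Lemma 3.3** *If $Pr[S_t\ge t]\ge5m/n$, then there is a random input on which every strategy with at most $m$ starts finishes fewer than $k$ jobs with probability at least $Pr[S_m<k]/(2e)$.*

**Proof:** Use an auxiliary time interval $[0,z+1]$. Each workstation has bursts at the points of an independent Poisson process of rate 1. A burst takes no auxiliary time and begins with a tick. After each tick, a coin with Heads probability $\rho$ is flipped, and the burst continues with another tick if it shows Heads. The input lists all ticks in order. If no workstation has received $t$ ticks, we append $t$ ticks of $\mathcal W_1$.

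Fix a deterministic strategy. We generate the input alongside Bob's moves from the following independent sources:

* a private Poisson process and a private sequence of coins for each workstation;
* one further Poisson process $\Pi$ of rate 1;
* $m$ further coins $\mathcal C_1,\dots,\mathcal C_m$.

Between bursts, the workstation that Bob holds takes its bursts from $\Pi$, and all others use their private processes. If Bob answers a tick of $\mathcal W_i$ by making his $h$th start, and makes it on $\mathcal W_i$, then $\mathcal C_h$ decides whether the burst continues. After any other tick we use the next private coin of the ticking workstation.

The past determines which source is read next. Future Poisson increments and unread coins are independent of the past. The generated input therefore has the distribution described above, which does not depend on Bob.

Let $X$ be the number of points of $\Pi$, and let $Y$ be the number of Heads among the $\mathcal C_h$. If the first tick of a burst finishes a job, that burst came from $\Pi$. If a later tick finishes a job, the job was started directly after the preceding tick, so its coin $\mathcal C_h$ showed Heads. Thus Bob finishes at most $X+Y$ jobs unless ticks are appended. By requiring $\Pi$ to have no point in $(z,z+1]$, we see that
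$$Pr[X+Y<k]\ge e^{-1}Pr[S_m<k].$$

Call a workstation *rich* if its private sources, used throughout, would give it at least $t$ ticks. This happens exactly when its number of bursts exceeds the number of Tails among its first $t-1$ coins. The probability is
$$Pr[\mathrm{Poi}(z+1)+\mathrm{Bin}(t-1,\rho)\ge t]\ge(1-e^{-1})Pr[S_{t-1}\ge t-1]\ge(1-e^{-1})Pr[S_t\ge t]\ge\frac{3m}n.$$
So the number of rich workstations is binomial with mean $\nu\ge3m$. By Cantelli's inequality, it is at most $m$ with probability at most $\nu/(\nu+4\nu^2/9)<1/2$. This number is independent of $(X,Y)$.

If more than $m$ workstations are rich, Bob never starts a job on at least one of them. That workstation uses only its private sources and receives $t$ ticks, so nothing is appended. Multiplying the two probabilities and averaging over Bob's coins proves the lemma. □

It remains to choose $z$ and $\rho$. We need two tools. The first is an identity. For $\xi>0$, comparison of generating functions gives
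$$Pr[S_a=j]=\xi^{-j}(1-\rho+\rho\xi)^ae^{z(\xi-1)}\,Pr[S_a^{(\xi)}=j], \tag{4}$$
where $S_a^{(\xi)}$ is the independent sum of $\mathrm{Poi}(z\xi)$ and $\mathrm{Bin}\big(a,\rho\xi/(1-\rho+\rho\xi)\big)$. The second is an estimate at the mean.

**Lemma 3.4** *Let $S$ be the sum of independent Poisson and binomial variables. If $S$ has integer mean $j$ and variance at most $V$, where $V\ge1$, then $Pr[S=j]\ge1/(7\sqrt V)$.*

**Proof:** Darroch [Da64] proved that if a finite sum of independent Bernoulli variables has an integer mean, then the mean is a most likely value. The same holds for $S$, since a Poisson variable is a limit of binomials with the same mean. By Chebyshev's inequality, $|S-j|\le2\sqrt V$ with probability at least $3/4$. This range contains at most $5\sqrt V$ integers. □

The next lemma shows that the adversary attains the exponent of the algorithm.

**Lemma 3.5** *For every $L>0$ there are $z>0$ and $0\le\rho<1$ such that*
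$$Pr[S_t\ge t]\ge\frac{e^{-L}}{10\sqrt m}\qquad\text{and}\qquad Pr[S_m<k]\ge\frac{e^{-E(t,L)}}{7\sqrt k}.$$

**Proof:** *Choosing the parameters.* Write $\lambda=e^{(L+\ell)/t}$. The function $t(1-1/\lambda)-\ell$ is positive at $\ell=0$ and decreases strictly to $-\infty$. Let $\ell_1$ be its zero. For $0<\ell\le\ell_1$, define
$$\mu=\frac{t(\lambda-1)}{\ell},\qquad z=\frac{\ell}{\mu-1},\qquad\rho=\frac{\mu-\lambda}{\lambda(\mu-1)}.$$
Then $\mu\ge\lambda>1$ and $0\le\rho<1$, with $\rho=0$ at $\ell=\ell_1$. Substitution gives
$$1-\rho+\rho\mu=\mu/\lambda,\qquad z\mu=t(1-\rho\lambda). \tag{5}$$

The function
$$M(\xi)=z\xi+\frac{m\rho\xi}{1-\rho+\rho\xi}$$
is the mean of $S_m^{(\xi)}$. It increases strictly from $M(0)=0$. Let $u$ be the largest number in $[0,1]$ with $M(u)\le k-1$. Then $u$ is continuous in $\ell$, and so is
$$\phi=z(\mu-u).$$
As $\ell\to0$ we have $\mu\to\infty$, so that $\phi\le\ell\mu/(\mu-1)\to0$. By the intermediate value theorem, we can fix $\ell$ so that

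* either $\phi=r$,
* or $\ell=\ell_1$, $\rho=0$ and $\phi<r$.

In both cases $z\mu=\phi+zu\le r+k-1=m$.

*The first inequality.* By (5), $S_t^{(\mu)}$ is the sum of $\mathrm{Poi}(z\mu)$ and $\mathrm{Bin}(t,\rho\lambda)$. It has mean $t$ and variance at most $z\mu+t(1-\rho\lambda)=2z\mu\le2m$. For $\xi=\mu$ and $a=j=t$, the factor in (4) is $\lambda^{-t}e^\ell=e^{-L}$. Lemma 3.4 gives
$$Pr[S_t=t]\ge\frac{e^{-L}}{7\sqrt{2m}}\ge\frac{e^{-L}}{10\sqrt m}.$$

*The second inequality.* Put $g=1-\rho+\rho u\in(0,1]$ and $\theta=u/g\in[0,1]$. With $h=1-\rho+\rho\mu$ we have $\lambda=\mu/h$, and so
$$\lambda-\theta=\frac{(1-\rho)(\mu-u)}{gh},\qquad\lambda-1=\frac{(1-\rho)(\mu-1)}{h}.$$
Thus the quantity $y$ in (1) equals $\phi/g$. In the first case above, $y=r/g\ge r$. In the second, $g=1$ and $y=\phi<r$. Either way $\psi_r(y)=\phi-r\ln g$. Since $\phi-\ell=z(1-u)$, we obtain
$$e^{-E(t,L)}\le e^{-v(\ell,\theta)}=u^{-(k-1)}g^me^{z(u-1)}=:B.$$
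There are three possibilities.

* If $k=1$, then $u=0$ and $Pr[S_m=0]=B$.
* If $k>1$ and $M(u)=k-1$, then $S_m^{(u)}$ has mean $k-1$ and variance at most $k$. By (4) and Lemma 3.4, $Pr[S_m=k-1]\ge B/(7\sqrt k)$.
* If $M(u)<k-1$, then $u=1$ and $B=1$. Add an independent Poisson variable to $S_m$ to raise its mean to $k-1$. Lemma 3.4, applied to the sum, gives $Pr[S_m\le k-1]\ge1/(7\sqrt k)$. □

**Theorem 3.6** *For all $n\ge2$ and $t,k,r\ge1$, the optimal probability of failing to finish $k$ jobs with at most $r-1$ restarts satisfies*
$$F\le2e\sqrt r\,e^{-E(t,\ln2n)}.$$
*If $n>50m^{3/2}$, where $m=k+r-1$, then also*
$$F\ge\frac{e^{-E(t,L')}}{40\sqrt k},\qquad L'=\ln\frac n{50m^{3/2}}.$$

**Proof:** For the upper bound, optimize Lemma 3.2 over $\ell$ and $\theta$. For the lower bound, apply Lemma 3.5 with $L=L'$. Since $e^{-L'}/(10\sqrt m)=5m/n$, Lemma 3.3 applies, and $14e<40$. Lemma 1.1 transfers both bounds to the scheduling problem. □

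**Remark 3.7** For $k=1$, take $\theta=0$ and $\ell=r$. Then $e^{-v}=(1-1/\lambda)^r$, and hence
$$F\le2e\sqrt r\,\Big(\frac{\ln2n+r}{t}\Big)^r.$$

## 4 Extensions

### 4.1 How Much Availability is Needed

Fix $0<\delta<1$ and put $\Lambda=\ln(1/\delta)$. Define
$$T=\inf_{\ell>0,\ 0<\theta<1}\ \frac{\ln n+\ell}{\ln\Big(1+\dfrac{(1-\theta)\ell}{y^*-\ell}\Big)},\qquad y^*=\psi_r^{-1}\Big(\ell+\Lambda+(k-1)\ln\frac1\theta\Big). \tag{6}$$
With $L=\ln n$, a pair $(\ell,\theta)$ has $v\ge\Lambda$ exactly when $t$ is at least the fraction in (6). Therefore
$$E(t,\ln n)\ge\Lambda\ \text{ for }t>T,\qquad E(t,\ln n)\le\Lambda\ \text{ for }t<T. \tag{7}$$

We show that the gaps in Theorem 3.6 hardly move this threshold. In statements about $E$ and $T$ we allow real $t,r>0$ and $k\ge1$. We will use the elementary bounds
$$v\le\psi_r(y)-\ell\le y-\ell=\frac{(1-\theta)\ell}{\lambda-1}\le t,\qquad\psi_r(y)\le0.85\,y\ \text{ for }y\ge2r. \tag{8}$$
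Taking $\theta=1$ and $\ell\le r$ shows that $E\ge0$. By (7) and (8), $T\ge\Lambda$.

**Lemma 4.1** *The function $E(t,L)$ is nondecreasing in $t$. Moreover,*

*(a) $E(t,L_1)\le E(tL_2/L_1,\,L_2)$ for $0<L_1\le L_2$;*

*(b) $E((1+\eta)t,L)\ge E(t,L)+\frac{\eta}{14}\min\{r,E(t,L)\}$ for $0<\eta\le1$.*

**Proof:** For fixed $(\ell,\theta)$, the value $v$ is nonincreasing in $\lambda$. This gives monotonicity in $t$. It also gives (a), because $(L_2+\ell)L_1/L_2\le L_1+\ell$.

For (b), take a pair with $v>0$. Multiplying $t$ by $1+\eta$ divides $\lambda-1$ by at least $1+\eta$, by convexity. So $y$ grows by at least $\eta(y-\ell)$, an amount that is at most $y$. On $[y,2y]$ the slope of $\psi_r$ is at least $\min\{1,r/(2y)\}$.

If $y\le2r$, then $v$ grows by at least $\eta(y-\ell)/4\ge\eta v/4$. If $y>2r$, then $\ell<\psi_r(y)\le0.85y$, and $v$ grows by at least $0.075\,\eta r\ge\eta r/14$. Now take the supremum over pairs. □

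**Theorem 4.2** *Let $n\to\infty$, with $\ln(k+r)=o(\min\{\ln n,\,r,\,\ln(1/\delta)\})$. Fix $\eta\in(0,1)$. If $t\ge(1+\eta)T$, then $F/\delta\to0$. If $t\le(1-\eta)T$, then $F/\delta\to\infty$.*

**Proof:** Since $\eta$ is arbitrary, it suffices to treat $t\ge(1+\eta)^3T$ and $t\le(1+\eta)^{-3}T$. Put $H=\min\{r,\Lambda\}$. Both $\ln2n$ and $L'$ are $(1+o(1))\ln n$.

In the first case, Lemma 4.1 and (7) give, for large $n$,
$$E(t,\ln2n)\ge E\big(t/(1+\eta),\ln n\big)\ge\Lambda+\eta H/14.$$
By Theorem 3.6, $F/\delta\le2e\sqrt r\,e^{-\eta H/14}\to0$.

In the second case, let $E'=E(t,L')$. For large $n$ we have $E'\le E((1+\eta)t,\ln n)$, and so
$$E'+\tfrac{\eta}{14}\min\{r,E'\}\le E\big((1+\eta)^2t,\ln n\big)\le\Lambda.$$
Whether or not $E'\ge\Lambda/2$, it follows that $E'\le\Lambda-\eta H/28$. Hence $F/\delta\ge e^{\eta H/28}/(40\sqrt k)\to\infty$. □

### 4.2 The Case of $\log n$ Jobs

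When restarts are plentiful, the exponent has a simpler form. Let $I(a,z)=z-a+a\ln(a/z)$.

**Lemma 4.3** *Let $z\in(0,t)$ solve $I(t,z)=L$. If $z>k-1$ and $r\ge t-k+1$, then $E(t,L)=I(k-1,z)$.*

**Proof:** For every $\lambda>1$ we have $t\ln\lambda-z(\lambda-1)\le I(t,z)=L$. In the notation of (1), this says that $\ell/(\lambda-1)\le z$. Hence
$$v\le(1-\theta)z+(k-1)\ln\theta\le I(k-1,z).$$
Now take $\ell=t-z$ and $\theta=(k-1)/z$. Then $\lambda=t/z$ and $y=t-k+1\le r$, so both inequalities are equalities. □

We return to the setting of Theorem 3.6 of [AAFL96]. Define
$$\alpha(\epsilon)=\inf_{\ell>0,\ 0<\theta<1}\ \frac{\ln2+\ell}{\ln\Big(1+\dfrac{(1-\theta)\ell}{y^*-\ell}\Big)},\qquad y^*=\psi_\epsilon^{-1}\Big(\ell+\ln\frac2\theta\Big).$$

**Corollary 4.4** *Fix $\epsilon,\alpha>0$. Suppose that Bob has $\lceil\log n\rceil$ jobs and at most $\epsilon\log n$ restarts, and that $D=(\alpha+o(1))\,d\log n$. If $\alpha>\alpha(\epsilon)$, he can finish all the jobs with probability $1-o(1/n)$. If $\alpha<\alpha(\epsilon)$, no strategy guarantees probability $1-O(1/n)$. Furthermore:*

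*(a) Define $z_0>1$ and $\alpha_0>z_0$ by $I(1,z_0)=I(\alpha_0,z_0)=\ln2$. Then $\alpha(\epsilon)=\alpha_0=4.82\ldots$ for all $\epsilon\ge\alpha_0-1$.*

*(b) As $\epsilon\to0$, we have $\alpha(\epsilon)=(e\ln2+o(1))\,2^{1/\epsilon}/\epsilon$.*

**Proof:** Take $\delta=1/n$. Formula (6) is homogeneous of degree one in $(\ln n,\Lambda,k-1,r)$. For $k-1=\log n$ and $r=\epsilon\log n$, it therefore gives $T=\alpha(\epsilon)\log n$.

The actual values of $k$ and $r$ differ from these by $O(1)$. By (8), any pair with $v\ge0$ has $(k-1)\ln(1/\theta)\le t$ and $y\le\max\{2r,7t\}$. For $t=O(\log n)$, both $\ln(1/\theta)$ and $\partial\psi_r(y)/\partial r=\max\{0,\ln(y/r)\}$ are thus bounded on such pairs. So rounding changes $E$ by $O(1)$. By (7) and Lemma 4.1(b), it changes $T$ by a factor $1+o(1)$. Theorem 4.2 now gives the threshold.

For (a), apply Lemma 4.3 with $t=\alpha_0$, $L=\ln2$, $k-1=1$ and $r=\epsilon$. It gives $E=\ln2$. By Lemma 4.1(b), $E$ increases strictly with $t$ wherever it is positive, so $\alpha(\epsilon)=\alpha_0$. Numerically, $z_0=2.678\ldots$ and $\alpha_0=4.82\ldots$

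For (b), let $\epsilon<\ln2$. Then $y^*=\epsilon\,2^{1/\epsilon}e^{\ell/\epsilon-1}\theta^{-1/\epsilon}$, and so $\ell/y^*\le2^{-1/\epsilon}$. The denominator in the definition of $\alpha(\epsilon)$ is therefore $(1+o(1))(1-\theta)\ell/y^*$, uniformly in $\ell$ and $\theta$. Hence
$$\alpha(\epsilon)=(1+o(1))\,2^{1/\epsilon}\cdot\inf_\ell\Big[(\ln2+\ell)\,\frac\epsilon\ell\,e^{\ell/\epsilon-1}\Big]\cdot\inf_\theta\frac{\theta^{-1/\epsilon}}{1-\theta}.$$
The first infimum lies between $\ln2$ and $\ln2+\epsilon$. The second is attained at $\theta=1/(1+\epsilon)$ and equals $(1+\epsilon)^{1+1/\epsilon}/\epsilon=(e+o(1))/\epsilon$. □

### 4.3 High Efficiency with One Job at a Time

To do nearly $D$ steps of useful work, [AAFL96] run several jobs concurrently, with no precedence constraints between them. Our algorithm does so with a single chain of jobs.

**Corollary 4.5** *If $\sqrt t\ge\sqrt k+\sqrt{\ln2n}+\sqrt{\ln(2e\sqrt t/\delta)}$, then Bob can finish $k$ jobs in sequence with probability at least $1-\delta$, using at most $t-k$ restarts.*

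**Proof:** The inequality $\ln x\ge1-1/x$, at $x=\sqrt{a/z}$, gives $I(a,z)\ge(\sqrt a-\sqrt z)^2$. Take $r=t-k+1\le t$ and $L=\ln2n$ in Lemma 4.3. Then $\sqrt z\ge\sqrt t-\sqrt L>\sqrt k$, and so
$$E(t,L)\ge(\sqrt t-\sqrt L-\sqrt k)^2\ge\ln(2e\sqrt t/\delta).$$
Apply the upper bound of Theorem 3.6. □

In particular, if $D/(d\log n)\to\infty$, then with probability at least $1-1/n$ Bob does $(1-o(1))D$ steps of useful work, with $o(D/d)$ restarts.

## References

[AAFL96] B. Awerbuch, Y. Azar, A. Fiat, and T. Leighton. Making commitments in the face of uncertainty: how to pick a winner almost every time. In *Proc. 28th ACM Symp. on Theory of Computing*, 1996.

[AT18] J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. In *Proc. COLT*, 2018. arXiv:1803.01548.

[AW10] J. Abernethy and M. K. Warmuth. Repeated games against budgeted adversaries. In *Advances in Neural Information Processing Systems 23*, 2010.

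[AWY08] J. Abernethy, M. K. Warmuth, and J. Yellin. When random play is optimal against an adversary. In *Proc. COLT*, 2008.

[Ch82] M. T. Chao. A general purpose unequal probability sampling plan. *Biometrika*, 69:653–656, 1982.

[Da64] J. N. Darroch. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 35:1317–1321, 1964.

[FS97] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55:119–139, 1997.

[GVW10] S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *Proc. COLT*, 2010.

[KV05] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71:291–307, 2005.

[LW94] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

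[QV23] M. Qiao and G. Valiant. Online pen testing. In *Proc. ITCS*, 2023. arXiv:2210.00655.
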